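# When Uncertainty Can Be Compiled Away: A Trichotomy for Conformant Planning over Finite Constraint Languages

Claude

*Autonomous unpublished manuscript*

## Abstract

A conformant plan must reach the goal from every possible initial state and under every outcome of its actions. Palacios and Geffner showed how deterministic conformant problems of bounded width can be translated into classical problems without gaining or losing plans. We determine which action languages admit a polynomial translation of this kind when the width is unbounded and the actions are non-deterministic. An action language is a fixed finite set of relations over a finite domain, including equality and the constants, from which initial situations and transitions are built. There are three cases. If the language has an edge polymorphism, all its problems can be translated. If it has a cyclic polymorphism but no edge polymorphism, plan existence is EXPSPACE-complete, yet the *transparent* problems, where the applicability of an action is never uncertain, can all be translated. Otherwise even transparent problems are EXPSPACE-complete. The classification needs no complexity assumption, and its second border is that of the dichotomy for constraint satisfaction. The main step shows that, given a cyclic polymorphism, every plan can be justified by assertions of polynomial size, although there may be doubly exponentially many beliefs. The translations are computed in polynomial time, but their plans may contain exponentially many auxiliary steps.

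## 1. Introduction

Conformant planning asks for an action sequence that achieves a goal although the initial state and the action outcomes are uncertain. Plan existence is EXPSPACE-complete (Haslum & Jonsson, 1999), whereas for classical planning it is PSPACE-complete (Bylander, 1994). Palacios and Geffner (2009) showed that this gap can often be closed. They map a conformant problem $P$ to a classical problem whose plans, once auxiliary actions are dropped, are exactly the plans for $P$. The mapping takes polynomial time if the actions are deterministic, the initial situation is in prime implicate form, and the *conformant width* is bounded.

Bounded width means that little uncertainty bears on any single precondition or goal. This sufficient condition leaves a general question open: which kinds of actions allow their uncertainty to be compiled away, however they are combined?

In this work we answer the question for actions described by any finite constraint language $\Gamma$ with equality and constants. The answer depends on the polymorphisms of $\Gamma$. It also depends on whether the problem is *transparent*, meaning that the agent always knows whether an action is applicable. In the following table, a polynomial, sound and complete translation exists exactly in the PSPACE cases.

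| Polymorphisms of $\Gamma$ | Boolean examples | Transparent problems | All problems |
|---|---|---|---|
| edge | 2-CNF, parity | PSPACE-complete | PSPACE-complete |
| cyclic, but no edge | Horn 3-CNF | PSPACE-complete | EXPSPACE-complete |
| no cyclic | 3-CNF | EXPSPACE-complete | EXPSPACE-complete |

The first row follows from known compact representations of relations. The main result is the translation in the second row. For each language in that row, transparent problems can reach doubly exponentially many beliefs, so no exact representation of beliefs is polynomial. We show that a planner can forget almost everything in its belief, provided that it guesses what the rest of the plan will need. The same border separates tractable from NP-complete constraint satisfaction problems (CSPs) (Bulatov, 2017; Zhuk, 2020). Our proof does not use that theorem, and here the two sides are provably different.

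The results concern the size of translations and the complexity of planning. The degrees of the polynomials depend on $\Gamma$, and the classical plans may spend exponentially many auxiliary steps checking their guesses. We do not claim a practical planner.

We first define the problems (Section 2) and state the classification (Section 3). We then give a general translation scheme (Section 4), show when it is complete (Section 5), and show that no other language can be translated (Section 6). An extension to sensing (Section 7), related work (Section 8) and a summary (Section 9) follow. The proofs are in the appendices.

## 2. The Conformant Problem $P$ over a Language $\Gamma$

### 2.1 Syntax

Let $D$ be a finite set with at least two elements. An *action language* $\Gamma$ is a finite set of relations on $D$ that includes equality and the unary relations $\{d\}$ for $d\in D$. These are what is needed to test, set and preserve the value of a variable. A *$\Gamma$-formula* is a conjunction of atoms with relations in $\Gamma$, in which some variables may be existentially quantified. The language is fixed, and all constants in our bounds may depend on it.

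A problem over $\Gamma$ is a tuple $P=\langle V,I,O,G\rangle$ where

- $V$ is a set of $n$ variables with values in $D$;
- $I$ is a satisfiable $\Gamma$-formula over $V$;
- each action $a\in O$ is a $\Gamma$-formula over $V$ and a primed copy $V'$;
- $G$ is a set of literals $x=d$ or $x\neq d$.

A classical Strips action is thus a conjunction of atoms $x=d$, $x'=d$ and $x'=x$. Leaving $x'$ unconstrained gives a non-deterministic effect.

### 2.2 Semantics

A state is a tuple in $D^n$. An action $a$ defines a transition relation $R_a\subseteq D^n\times D^n$, and $R_a(b)$ denotes the set of successors of the states in $b$. As in symbolic conformant planning (Cimatti & Roveri, 2000), $a$ is *applicable* in a state if that state has a successor.

The initial belief $b_0$ is the set of models of $I$. If $a$ is applicable in every state of a belief $b$, it leads to the belief $R_a(b)$. A *conformant plan* is an action sequence that leads from $b_0$ to a belief whose states all satisfy $G$. A *run* of $a_1,\dots,a_L$ is a sequence $s_0,\dots,s_L$ with $s_0\in b_0$ and $(s_{i-1},s_i)\in R_{a_i}$.

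**Definition 1** (Transparency). A problem is *transparent* if, in every reachable belief, each action is applicable in all the states or in none.

Problems without preconditions are transparent. So are problems where applicability depends only on variables whose values are always known. The initial state, the effects and the goal variables may be arbitrarily uncertain. In complexity statements, transparency is a promise on the input.

### 2.3 Translations

Soundness and completeness are as in Palacios and Geffner (2009), with arbitrary auxiliary actions in place of their merges.

**Definition 2** (Translation). A *translation* maps $P$ to a classical problem $K(P)$ that has one action for each name in $O$, along with auxiliary actions. It is *sound* if dropping the auxiliary actions from a plan for $K(P)$ always yields a conformant plan for $P$. It is *complete* if every conformant plan arises in this way, and *polynomial* if it is computable in polynomial time.

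## 3. Three Classes of Languages

A *polymorphism* of $\Gamma$ is an operation on $D$ under which, applied coordinatewise, every relation of $\Gamma$ is closed. Relations defined by $\Gamma$-formulas, and hence reachable beliefs, are then closed under it too. Since $\Gamma$ contains the constants, polymorphisms are *idempotent*: $f(x,\dots,x)=x$.

An operation $w$ of arity $p\ge2$ is *cyclic* if
$$w(x_1,x_2,\dots,x_p)=w(x_2,\dots,x_p,x_1).$$
An operation $e$ of arity at least 3 is an *edge* operation if
$$e(y,y,x,x,\dots,x)=e(y,x,y,x,\dots,x)=x$$
and $e(x,\dots,x,y,x,\dots,x)=x$ whenever the single $y$ is in position 4 or later. Languages with a cyclic polymorphism are also known as Taylor languages, and they include all languages with an edge polymorphism (Barto & Kozik, 2012).

**Theorem 3** (Trichotomy). *Let $\Gamma$ be an action language.*

1. *If $\Gamma$ has an edge polymorphism, some polynomial translation is sound and complete for all problems over $\Gamma$. Plan existence is PSPACE-complete.*
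2. *If $\Gamma$ has a cyclic polymorphism, some polynomial translation is sound and complete for all transparent problems over $\Gamma$. Plan existence for these problems is PSPACE-complete.*
3. *If the hypothesis of 1 or 2 fails, the corresponding class of problems has no sound and complete translation of polynomial size. Plan existence for that class is EXPSPACE-complete.*

As an illustration, consider Boolean effects $x:=x\oplus y$ for all pairs of distinct variables, with a fully unknown initial state. The conformant width is $n$, yet the language has the edge polymorphism $x\oplus y\oplus z$, so part 1 applies. Part 2 covers, for example, transitions given by Horn clauses, which have the cyclic polymorphism $x\wedge y$.

The translations are provided by Propositions 5 and 6 and Theorem 12, and the lower bounds by Theorem 13. PSPACE-completeness follows because Strips problems are transparent problems over every $\Gamma$.

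## 4. General Translation Scheme

A *coding* assigns to each string $\kappa$ a set of states $[\kappa]$, so that $s\in[\kappa]$ can be decided in polynomial space. Fix a coding and a polynomial $q$. An *assertion* is a set $[\kappa]$ with $|\kappa|\le q(n)$.

**Definition 4** (Justification). A *justification* for $a_1,\dots,a_L$ is a sequence of assertions $J_0,\dots,J_L$ such that
$$b_0\subseteq J_0,\qquad R_{a_i}(J_{i-1})\subseteq J_i\quad(1\le i\le L),$$
and all states in $J_L$ satisfy $G$.

A justification can be guessed and checked while holding only two assertions at a time. A classical problem of polynomial size can do this, whatever the length of the plan.

**Proposition 5** (Translations $K^\forall$ and $K^\exists$). *For every coding and polynomial $q$ there are polynomial translations whose plans, without auxiliary actions, are exactly:*

- *for $K^\forall$, the sequences with a justification in which each $a_i$ is applicable throughout $J_{i-1}$;*
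- *for $K^\exists$, the sequences with a justification and at least one run.*

*$K^\forall$ is sound for all problems, and $K^\exists$ is sound for transparent problems.*

If $\Gamma$ has an edge polymorphism, every nonempty relation closed under it has a *compact representation*: a generating set of size polynomial in the arity, from which membership can be decided in polynomial time (Berman et al., 2010; Idziak et al., 2010). With this coding the beliefs along a plan are themselves a justification, which gives the following.

**Proposition 6** (Completeness of $K^\forall$). *If $\Gamma$ has an edge polymorphism, there are a coding and a polynomial for which $K^\forall$ is complete.*

## 5. Complete Translations without Exact Beliefs

Assume now only that $\Gamma$ has a cyclic polymorphism. We can choose one, $w$, such that $\mathbf A=(D;w)$ is a *minimal Taylor algebra* (Barto et al., 2021, Proposition 5.2). The one consequence of minimality that we use is stated in Appendix A.

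A *subalgebra* is a nonempty set closed under $w$, and a *term* is a composition of $w$. In this section and Appendix A, an *algebra* is a homomorphic image of a subalgebra of a finite power of $\mathbf A$. We write $Q\le\mathbf A^n$ for a subalgebra of $\mathbf A^n$. Its *projections* are the sets $Q_x=\{u_x\mid u\in Q\}$.

### 5.1 Stable States

A subalgebra $C$ *absorbs* $B$ if some term takes its value in $C$ whenever all its arguments are in $B$ and all but at most one are in $C$. An algebra is *prime* if it has at least two elements, only the two trivial congruences, and no proper absorbing subalgebra.

**Definition 7** (Stable Elements). A *reduction* of an algebra $B$ is a subalgebra that either absorbs $B$ or is a fibre $h^{-1}(z)$ of a homomorphism $h$ from $B$ onto a prime algebra. An element $a$ is *stable* if a sequence of reductions leads from $B$ to $\{a\}$. The set of stable elements is $st(B)$.

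**Proposition 8** (Stability). *The set $st(B)$ is never empty. Moreover:*

1. *if $g$ is a homomorphism from $B$ onto $B'$, then $g(st(B))=st(B')$;*
2. *if $Q\le\mathbf A^n$, then $st(Q)=Q\cap\prod_x st(Q_x)$.*

For parity constraints every state of a belief is stable. For Horn clauses only the least state is. Over larger domains the two behaviors can be interleaved within a single variable.

### 5.2 Frames

The stable part of a belief may be exponentially large, but a small sample determines it.

**Definition 9** (Frame). Fix a term $f$, of arity $k\ge2$, that witnesses every absorption between subalgebras of $\mathbf A$. The *signature* of a set $Q\subseteq D^n$ consists of

- the assignments to at most $k+1$ coordinates that extend to a tuple of $Q$;
- the pairs $(i,X)$, with $\emptyset\ne X\subseteq D$, for which there is $v\in D^{i-1}$ such that $(v,d)$ extends to a tuple of $Q$ for every $d\in X$.

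A *frame* of $Q$ is a subset of $Q$ with the same signature.

There are $O(n^{k+1})$ possible signature items. Choosing witnesses for each gives a frame with $O(n^{k+1})$ tuples.

**Theorem 10** (Frames). *If $T$ is a frame of $Q\le\mathbf A^n$, every stable tuple of $Q$ is obtained from $T$ by a term of depth $O(n^2)$. Hence $T$ determines $st(Q)$, and membership in $st(Q)$ is decidable from $T$ in polynomial space.*

### 5.3 Hulls

Replacing a belief by its stable part would be unsound, because a plan may fail from a state that is not stable. We enlarge the belief instead. A *hull* of $Q\le\mathbf A^n$ is a maximal subalgebra among those that contain $Q$ and have the same projections and the same stable tuples as $Q$.

**Theorem 11** (Hulls). *There is a coding in which every hull of every $Q\le\mathbf A^n$ has a code of length $O(n^{k+2})$.*

By maximality, a tuple within the projections of a hull belongs to it exactly when adding the tuple leaves the stable part unchanged. The effects of all such additions can be read off the stable part of a single auxiliary relation, which has a small frame.

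### 5.4 Justifications

Hulls alone still lose too much to be propagated forward. We therefore let adjacent steps of a plan exchange hulls in both directions, until the assumption that the goal fails is refuted. Every hull that is sent shrinks a signature. Each time point thus receives only polynomially many, and their ordered list defines the assertion for that point.

**Theorem 12** (Completeness of $K^\exists$). *If $\Gamma$ has a cyclic polymorphism, there are a coding and a polynomial such that every conformant plan of every problem over $\Gamma$ has a justification. With these, $K^\exists$ is complete.*

For Horn clauses, a hull is the product of its projections. The exchange amounts to propagating literals forward and backward in time, and the assertions are conjunctions of decision lists.

## 6. Languages with No Compact Translation

**Theorem 13** (Lower Bounds). *If $\Gamma$ has no edge polymorphism, plan existence over $\Gamma$ is EXPSPACE-complete. Moreover, there are solvable problems $P_m$ of size polynomial in $m$ such that, for any sound translation, $K(P_m)$ is unsolvable or has at least $2^m$ fluents. If $\Gamma$ has no cyclic polymorphism, both statements hold for transparent problems.*

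The proof uses the belief as a memory with $2^m$ bits. Every language without an edge polymorphism can write to such a memory using actions that are always applicable. Its transparent problems can therefore reach $2^{2^m}$ beliefs.

What separates the last two classes is reading. A precondition on uncertain variables can test the memory at every step. In a transparent problem the tests must be accumulated and checked in the goal, and Theorem 12 rules this out when there is a cyclic polymorphism.

## 7. Sensing

Suppose that some variables are *observable*. Their values are revealed initially and after each action, and the belief is restricted accordingly. A *contingent plan* is a finite tree that branches on the possible observations, uses only actions applicable throughout the current belief, and reaches the goal at every leaf. Transparency now refers to the beliefs reachable with observations.

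**Theorem 14** (Sensing). *Contingent plan existence over $\Gamma$ is EXPTIME-complete if $\Gamma$ has an edge polymorphism. Otherwise it is 2EXPTIME-complete, even for transparent problems.*

The middle class of Theorem 3 thus disappears when plans may branch.

## 8. Related Work

The width bound of Palacios and Geffner (2009) restricts how variables interact and allows arbitrary conditional effects. We restrict the relations and allow arbitrary interaction, so neither result contains the other. Their approach has been extended to sensing and to non-deterministic actions (Albore, Palacios, & Geffner, 2009, 2010). Bonet and Geffner (2014) track beliefs in time exponential in a related width, and Amir and Russell (2003) identify classes of actions under which beliefs remain compact. These works give sufficient conditions, while Theorem 3 gives necessary and sufficient ones. The unrestricted complexities are due to Haslum and Jonsson (1999) and Rintanen (2004). Nebel (2000) studies compilations that also preserve plan length, which Definition 2 does not require.

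Classification by constraint language goes back to Schaefer (1978). For Taylor languages, the algorithms of Bulatov (2017) and Zhuk (2020), and the recent ones of Zhuk (2026) and Bodirsky (2026), can verify a *given* plan for a transparent problem in time polynomial in its length and the size of the problem. This does not bound the length of a shortest plan or the space needed to find one. Theorem 12 bounds both, because its assertions have a size independent of the plan.

Several tools are adapted from earlier work. Reductions and stable elements follow Zhuk's theory of strong subalgebras (2020, 2024) and the stable subalgebras in Brady's notes (2022). Proposition 8 and Lemmas A.1 and A.2 are versions of facts from that theory, proved here for our definition. Frames follow the compact representations of Bulatov and Dalmau (2006) and Berman et al. (2010), which generate a whole relation when there is an edge operation. Theorem 10 shows that without one they still generate the stable part. One step in its proof is the argument of Baker and Pixley (1975).

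Justifications are sequences of interpolants, as used in model checking (McMillan, 2003). The relation behind our memory is of the kind that Bova, Chen, and Valeriote (2013) use to prove hardness of formula comparison.

## 9. Summary

We have classified the finite action languages, with equality and constants, whose conformant problems have polynomial, sound and complete translations into classical planning. All problems can be translated exactly when there is an edge polymorphism, and all transparent problems exactly when there is a cyclic one.

Two questions are left open. The first is whether part 2 of Theorem 3 can be achieved with polynomially many auxiliary steps per action. The second is where the border lies, within the middle class, for problems whose uncertain preconditions must be literals.

## Appendix A. Proofs of the Upper Bounds

Statements from the body keep their numbers.

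**Proof of Proposition 5.** A non-deterministic machine guesses $J_0$, then repeatedly guesses and announces an action $a_i$ and guesses $J_i$. It checks the conditions of Definition 4 by enumerating states and values of the quantified variables, and it keeps only the last assertion. For $K^\forall$ it also checks applicability by enumeration. For $K^\exists$ it guesses a run instead, one state at a time.

The machine uses polynomial space. It can therefore be encoded in polynomial time as a Strips problem, with fluents for the configuration, auxiliary actions for the transitions, and acceptance as the goal (Bylander, 1994). To announce $a$, the machine enters a control state that only the action named $a$ can leave.

For soundness, we show by induction that $a_1,\dots,a_i$ leads to a belief $b_i\subseteq J_i$. For $K^\forall$, the next action is applicable throughout $b_i$ because $b_i\subseteq J_i$. For $K^\exists$, it is applicable in the state $s_i\in b_i$ of the run, and hence throughout $b_i$ by transparency. In both cases $b_{i+1}\subseteq J_{i+1}$. At the end, $b_L\subseteq J_L$ satisfies the goal. $\square$

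An *ideal* of an algebra $B$ is a nonempty set $U$ such that $w$ takes its value in $U$ whenever some argument is in $U$. An ideal is an absorbing subalgebra. A term takes its value in $U$ whenever a variable occurring in it does.

We use three published facts. In the first two, $Z$ has no proper absorbing subalgebra.

- **(F1)** If a subalgebra of $Z\times Z$ is connected as a bipartite graph on two copies of $Z$, it equals $Z\times Z$ (Barto & Kozik, 2012, Theorem 2.3).
- **(F2)** Some term $\tau$ satisfies $\tau(Z,\dots,Z,\{z\},Z,\dots,Z)=Z$ for every $z$ and every position (Barto & Kozik, 2012, Proposition 2.7).
- **(F3)** If $\emptyset\neq U\subseteq B$ and a binary term $t$ satisfies $t(U,B)\cup t(B,U)\subseteq U$, then $U$ is an ideal.

Fact (F3) is where minimality is used. By Proposition 5.4 and Theorem 5.7 of Barto et al. (2021), every term operation of $B$ takes its value in such a set $U$ whenever an essential argument is in $U$. If $|B|>1$, all arguments of the idempotent cyclic operation $w$ are essential.

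We also use some elementary properties. Absorption is preserved by images and preimages under surjective homomorphisms, and such preimages of reductions are reductions. If $C$ absorbs $B$ and meets a subalgebra $S$ of $B$, then $C\cap S$ absorbs $S$. Finally, the term $f_1(f_2(\dots),\dots,f_2(\dots))$, with all variables distinct, witnesses every absorption witnessed by $f_1$ or $f_2$. Hence the term $f$ of Definition 9 exists.

**Lemma A.1.** *Let $Z$ be prime, and let $R$ be a subalgebra of $B\times Z$ that projects onto both factors. Write $R[b]=\{z\mid(b,z)\in R\}$. Then either $R$ is the graph of a homomorphism $B\to Z$, or $U=\{b\mid R[b]=Z\}$ is an ideal of $B$.*

*Proof.* Assume that some $R[b]$ has two elements. Let $T_r=\bigcup_b R[b]^r$, which is a subalgebra of $Z^r$. The relation $T_2$ is reflexive, symmetric and larger than equality. Its transitive closure is a congruence, and thus equals $Z^2$. By (F1), $T_2=Z^2$.

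Suppose $T_r=Z^r$ with $r\ge2$, and fix $z_3,\dots,z_{r+1}$. The pairs $(z_1,z_2)$ with $(z_1,\dots,z_{r+1})\in T_{r+1}$ form a subalgebra, by idempotence. It contains $\{z_3\}\times Z$ and $Z\times\{z_3\}$, so it equals $Z^2$ by (F1). Hence $T_{r+1}=Z^{r+1}$. Taking $r=|Z|$ shows that $U\ne\emptyset$.

Take $\tau$ from (F2). Since
$$R[\tau(b_1,b_2,\dots)]\supseteq\tau(R[b_1],R[b_2],\dots),$$
the value of $\tau$ is in $U$ whenever all but at most one of its arguments are. Among the binary terms $t$ with $t(U,B)\subseteq U$, which include the first projection, choose one that maximizes $\sum_{b\in B,\,a\in U}|R[t(b,a)]|$.

Suppose that $E=R[t(b,a)]\neq Z$ for some $b\in B$ and $a\in U$. The subalgebra $E$ does not absorb $Z$, so $\tau(E,\dots,Z,\dots,E)\not\subseteq E$ with $Z$ in some position $j$. Let
$$t'(x,y)=\tau(t(x,y),\dots,y,\dots,t(x,y)),$$
with $y$ in position $j$. Then $t'(U,B)\subseteq U$. By idempotence, $R[t'(b',a')]\supseteq R[t(b',a')]$ for all $b'\in B$ and $a'\in U$, and the inclusion is strict for $(b,a)$. This contradicts the choice of $t$. Hence $t(B,U)\subseteq U$, and (F3) applies. $\square$

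**Lemma A.2.** *Let $C$ be a reduction of $B$.*

*(a) $C$ meets every ideal $U$ of $B$, and $st(B)\subseteq U$.*

*(b) If $h$ is a homomorphism from $B$ onto a prime $Z$, then $h(C)$ is a singleton or all of $Z$.*

*(c) $st(C)=st(B)\cap C$.*

*(d) If $g$ is a homomorphism from $B$ onto $B'$, then $st(g(C))=st(B')\cap g(C)$.*

*Proof.* (a) If $C$ absorbs $B$, give one variable occurring in the absorbing term a value in $U$, and the others values in $C$. The result lies in $C\cap U$. If $C$ is a fibre of $h:B\to Z$, then $h(U)$ absorbs $Z$ and so equals $Z$. In both cases $C\cap U$ is nonempty and is an ideal of $C$. Repeating this along a sequence of reductions shows that stable elements lie in $U$.

(b) If $C$ absorbs $B$, then $h(C)$ absorbs $Z$ and so equals $Z$. If $C$ is a fibre of $h':B\to Z'$, apply Lemma A.1 to $\{(h'(b),h(b))\mid b\in B\}$, noting that $Z'$ is its own only ideal.

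(c) The inclusion $\subseteq$ holds by definition. For the converse, note that if two reductions of $B$ intersect, their intersection is a reduction of each. This follows from (b) and the elementary properties above. Now use induction on $|B|$, the case $|B|=1$ being trivial. An element $a\in st(B)\cap C$ lies in $st(C')$ for a proper reduction $C'$. The inductive hypothesis for $C'$ gives $a\in st(C\cap C')\subseteq st(C)$.

(d) If $C$ absorbs $B$, or is a fibre of a homomorphism $h$ onto a prime algebra that factors through $g$, then $g(C)$ is a reduction of $B'$ and (c) applies. Otherwise Lemma A.1, applied to $\{(g(b),h(b))\mid b\in B\}$, gives an ideal $U$ of $B'$ contained in $g(C)$. It is also an ideal of $g(C)$. By (a) and (c), $st(g(C))=st(U)=st(B')$. $\square$

**Proof of Proposition 8.** Every algebra with at least two elements has a proper reduction: if it has no proper absorbing subalgebra, its quotient by a maximal congruence is prime. Hence $st(B)\neq\emptyset$.

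For part 1, the inclusion $g(st(B))\subseteq st(B')$ follows by induction on $|B|$. If $a\in st(C)$ for a proper reduction $C$, then $g(a)\in st(g(C))$, and $st(g(C))\subseteq st(B')$ by Lemma A.2(d). Conversely, a sequence of reductions from $B'$ to $\{a'\}$ pulls back to one from $B$ to $g^{-1}(a')$, and this subalgebra has a stable element.

For part 2, the inclusion $\subseteq$ follows from part 1. Let $u\in Q$ with $u_x\in st(Q_x)$ for all $x$, and use induction on $|Q|$. If $|Q|>1$, some $Q_x$ has a proper reduction containing $u_x$. Its preimage $C$ is a proper reduction of $Q$. By Lemma A.2(d), $u_y\in st(C_y)$ for every $y$, so $u\in st(C)\subseteq st(Q)$. $\square$

**Proof of Theorem 10.** The *depth* of a tuple is the least depth of a term that produces it from $T$. There are finitely many term operations of $\mathbf A$ of arity at most $\max(k,2|D|)$, so all are given by terms of some constant depth $c$. Thus, in a subalgebra generated by that many tuples of depth at most $d$, every tuple has depth at most $d+c$.

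Fix a coordinate $i$ and call $\bar u=(u_1,\dots,u_{i-1})$ the *prefix* of $u$. For a set $S$ of tuples, $\bar S$ is its set of prefixes. For a subalgebra $B$ of $Q_i$, let $Q^B=\{u\in Q\mid u_i\in B\}$. Consider the statement

> $\Phi(i,B,d)$: every stable element of $\bar Q^B$ is the prefix of a tuple in $Q^B$ of depth at most $d$.

*Claim.* If $C$ is a reduction of $B$, then $\Phi(i,B,d)$ implies $\Phi(i,C,d+c|D|n)$.

The claim gives the depth bound as follows. The statement $\Phi(1,Q_1,0)$ holds because $T\neq\emptyset$. Assume $\Phi(i,Q_i,d)$, and let $(v,a)$ be stable in the projection of $Q$ on the first $i$ coordinates. Then $a\in st(Q_i)$, so fewer than $|D|$ reductions lead from $Q_i$ to $\{a\}$. Pulling these back and using Lemma A.2(c) shows that $v\in st(\bar Q^{\{a\}})$. By the claim, $(v,a)$ extends to a tuple of depth at most $d+c|D|^2n$. For $i<n$ this is $\Phi(i+1,Q_{i+1},d+c|D|^2n)$. For $i=n$ it shows that all stable tuples have depth at most $c|D|^2n^2$.

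To prove the claim, let $E=\bar Q^B$ and $v\in st(\bar Q^C)$. Since $Q^C$ is a reduction of $Q^B$, Lemma A.2(d) gives $v\in st(E)$. For each $x<i$ fix a chain of proper reductions
$$E_x=E_x^0\supset E_x^1\supset\dots\supset E_x^{m_x}=\{v_x\}.$$
For an integer vector $\ell$ with $0\le\ell_x\le m_x$, put
$$E(\ell)=\{y\in E\mid y_x\in E_x^{\ell_x}\text{ for all }x<i\}.$$
All these sets contain $v$, and $|\ell|=\sum_x\ell_x\le|D|n$.

Consider a step from $\ell$ to $\ell+e_x$, where $e_x$ is a unit vector. If $E_x^{\ell_x+1}$ absorbs $E_x^{\ell_x}$, then $E(\ell+e_x)$ absorbs $E(\ell)$. Otherwise $E_x^{\ell_x+1}$ is a fibre of a homomorphism $h'$ onto a prime $Z'$. In that case the map $y\mapsto h'(y_x)$ on $E(\ell)$ is either constant, so that $E(\ell+e_x)=E(\ell)$, or onto $Z'$, and then we call the step *splitting*.

We prove this alternative by induction on $|\ell|$, together with its consequence that every step is a reduction. If $\ell$ is zero outside $x$, the map is onto. If $\ell_{x'}>0$ for some $x'\ne x$, the map is constant or onto on $E(\ell-e_{x'})$. As $E(\ell)$ is a reduction of that algebra, Lemma A.2(b) applies.

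It follows that every fibre of a splitting step contains an element of $st(E)$. By $\Phi(i,B,d)$, we can choose for each step a set $W\subseteq Q^B$ of at most $|D|$ tuples, of depth at most $d$ and with prefixes in $E(\ell)$, as follows. If the step is splitting, $\bar W$ meets every fibre. Otherwise $\bar W=\{v\}$. In both cases:

> $(*)$ If $S$ is a subalgebra with $W\subseteq S\subseteq Q^B$ and $\bar S\subseteq E(\ell)$, then $\bar S\cap E(\ell+e_x)$ is a reduction of $\bar S$.

*Case 1: $C$ is a fibre of a homomorphism $h$ from $B$ onto a prime $Z$.* Apply Lemma A.1 to $\{(\bar u,h(u_i))\mid u\in Q^B\}$. If this relation is a function, all tuples of $Q^B$ with prefix $v$ lie in $Q^C$, since one of them does. Then $\Phi(i,B,d)$ provides the required tuple.

Otherwise $Q^B$ contains a *fork*: a set of $|Z|$ tuples with a common prefix on which $h(u_i)$ takes all values. By the second part of the signature, $T$ contains a fork too, and its prefix is in $E(0)$.

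Suppose we have a fork with prefix in $E(\ell)$ and depth at most $d+c|\ell|$. Let $S$ be generated by this fork and the set $W$ for a step to $\ell+e_x$. By Lemma A.1, applied to $\{(\bar u,h(u_i))\mid u\in S\}$, the prefixes of the forks in $S$ form an ideal of $\bar S$. By $(*)$ and Lemma A.2(a), one of them lies in $E(\ell+e_x)$. That fork has depth at most $d+c(|\ell|+1)$. Continuing until $E(\ell)=\{v\}$, we obtain a fork with prefix $v$. One of its tuples lies in $Q^C$.

*Case 2: $C$ absorbs $B$.* We show by induction on $|\ell|$ that $Q^C$ has a tuple with prefix in $E(\ell)$ and depth at most $d+c|\ell|$. If $\ell$ has at most $k$ nonzero entries, take any tuple of $Q^C$ with prefix $v$. Some tuple of $T$ agrees with it on those coordinates and on $i$, and that tuple suffices.

Otherwise choose $k$ coordinates $x_1,\dots,x_k$ where $\ell$ is nonzero, and let $u^j$ be the tuple already obtained for $\ell-e_{x_j}$. There are three possibilities.

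- If $E(\ell-e_{x_j})=E(\ell)$ for some $j$, take $u^j$.
- If the step from $\ell-e_{x_j}$ to $\ell$ is splitting for some $j$, let $S$ be generated by $u^j$ and the set $W$ for that step. Then $S$ maps onto the prime algebra $Z'$ of the step. The set $S\cap Q^C$ contains $u^j$ and absorbs $S$, so it maps onto $Z'$ too. It thus contains a tuple with prefix in $E(\ell)$.
- Otherwise $E_x^{\ell_x}$ absorbs $E_x^{\ell_x-1}$ for each $x\in\{x_1,\dots,x_k\}$. At each of these coordinates, at most one of the tuples $u^j$ lies outside the absorbing subalgebra. So $f(u^1,\dots,u^k)$ lies in $Q^C$ and has its prefix in $E(\ell)$.

In each case the depth is at most $d+c|\ell|$. This proves the claim.

Finally, by Proposition 8, $u\in st(Q)$ if and only if $u_x\in st(T_x)$ for all $x$ and $u$ has depth at most $c|D|^2n^2$. The first condition is a table lookup. The second is tested recursively, by enumerating the possible arguments of the outermost $w$, with a stack of polynomial size. $\square$

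**Proof of Theorem 11.** Let $H$ be a hull of $Q$, and let $N=\{(x,d)\mid d\in Q_x\}$. Define tuples in $D^N$ by
$$\iota_{(x,d)}=d,\qquad \hat u_{(x,d)}=u_x\quad(u\in H),$$
and let $\hat H\le\mathbf A^N$ be the subalgebra that they generate.

For $s\in\prod_xQ_x$, let $\pi_s$ be the projection on the coordinates $(x,s_x)$. Then $\pi_s(\iota)=s$ and $\pi_s(\hat u)=u$, so $\pi_s(\hat H)$ is the subalgebra generated by $H\cup\{s\}$. Its projections are the sets $Q_x$, and by Proposition 8 its stable part is $\pi_s(st(\hat H))$. The maximality of $H$ now gives
$$s\in H\iff s\in\prod_xQ_x\ \text{ and }\ \pi_s(st(\hat H))=st(Q).$$

The code of $H$ consists of a frame of $Q$ and a frame of $\hat H$. Since $|N|\le|D|n$, it has length $O(n^{k+2})$. By Theorem 10, the right-hand side can be decided from the code in polynomial space, by enumerating tuples. An arbitrary string denotes whatever set this procedure accepts. $\square$

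**Proof of Theorem 12.** Let $a_1,\dots,a_L$ be a conformant plan. The states that violate $G$ form a union of at most $|D|n$ subalgebras of the form $Y=\{s\mid s_x=d\}$. For each $Y$ we construct sets $J_i$ with
$$b_0\subseteq J_0,\qquad R_{a_i}(J_{i-1})\subseteq J_i,\qquad J_L\cap Y=\emptyset.$$
Intersecting them over all $Y$ gives a justification.

Consider $L+2$ constraints on states $s_0,\dots,s_L$. Constraint $0$ is $s_0\in b_0$. Constraint $j$ is $(s_{j-1},s_j)\in R_{a_j}$ for $1\le j\le L$. Constraint $L+1$ is $s_L\in Y$. They have no common solution, and $s_i$ occurs only in constraints $i$ and $i+1$.

*Exchanging hulls.* We maintain sets $M_0,\dots,M_L$, initially $D^n$, each of which is empty or a subalgebra. Let $S_j$ be the set of solutions of constraint $j$ alone in which each state $s_i$ involved lies in the current $M_i$.

For a nonempty $M_i$ and $j\in\{i,i+1\}$, let $Q\subseteq M_i$ be the set of values of $s_i$ in $S_j$. If $Q$ is empty, or differs from $M_i$ in its projections or its stable tuples, constraint $j$ may *post* a set $H$ at time $i$. This set is a hull of $Q$, or $\emptyset$ if $Q$ is empty, and $M_i$ is replaced by $M_i\cap H$. Posts are made one at a time for as long as possible.

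After a post we have $Q\subseteq M_i\subseteq H$. So $M_i$ is now empty or, by Proposition 8(2), has the projections and stable tuples of $Q$. Its signature has therefore lost an item. Indeed, if the signature were unchanged, a frame of the new $M_i$ would be a frame of the old one, and by Theorem 10 the two would have the same projections and stable tuples. Hence each time $i$ receives $O(n^{k+1})$ posts, and the process stops.

*All sets $M_i$ end empty.* If one ends empty, so do its neighbors, since otherwise another post would be possible. Suppose that none does. Then each $S_j$ is a subalgebra, and its image at each time $i$ that it involves has stable part $st(M_i)$.

Choose $s_0\in st(M_0)=st(S_0)\subseteq b_0$. Given $s_{j-1}\in st(M_{j-1})$, Proposition 8(1) lifts it to a stable pair $(s_{j-1},s_j)$ of $S_j$, and shows that $s_j\in st(M_j)$. At the end, $s_L\in st(M_L)=st(S_{L+1})\subseteq Y$. This is a common solution of the constraints, a contradiction.

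*The assertions.* Every state is thus excluded by some set posted at time $i$. Define
$$J_i=\{s\mid\text{the first set posted at time $i$ that excludes $s$ was posted by constraint } i+1\}.$$

Take any solution of constraint $j$ alone, and consider the earliest post that excludes one of its states at the corresponding time. Constraint $j$ did not make this post: just before it the solution was in $S_j$, so the state belonged to the set $Q$ of constraint $j$.

- For $j=0$, this gives $b_0\subseteq J_0$.
- For $j=L+1$, it gives $J_L\cap Y=\emptyset$.
- For a pair $(s,s')\in R_{a_j}$, either constraint $j-1$ is the first to exclude $s$, so that $s\notin J_{j-1}$, or constraint $j+1$ is the first to exclude $s'$, so that $s'\in J_j$. Hence $R_{a_j}(J_{j-1})\subseteq J_j$.

The code of $J_i$ lists, in order, the codes of the sets posted at time $i$, each with one bit for its sender. By Theorem 11, the lists for all $Y$ have total length $O(n^{2k+4})$, and membership is decidable in polynomial space. Since every conformant plan has a run, $K^\exists$ is complete. $\square$

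## Appendix B. Proofs of the Lower Bounds

Here $\mathbf D$ denotes the algebra on $D$ whose operations are *all* the polymorphisms of $\Gamma$, and algebraic notions refer to these operations. Every subalgebra of a finite power of $\mathbf D$ is defined by a $\Gamma$-formula (Geiger, 1968).

We may therefore use variables over any fixed finite algebra $B$ in the variety generated by $\mathbf D$. Such a $B$ is a homomorphic image of some $S\le\mathbf D^r$, and a variable over $B$ is represented by $r$ variables whose joint value lies in $S$. An atom whose relation is a fixed subalgebra of a product of such algebras is replaced by a $\Gamma$-formula for its preimage. Beliefs become their full preimages, and applicability is unchanged.

**Proof of Theorem 13.** Membership in EXPSPACE follows by storing the belief explicitly and guessing the actions.

*Memory and control.* A *memory* holds a function $\mu:\{0,1\}^m\to\{0,1\}$, initially zero. It has three kinds of operations:

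- $flip_j$ replaces $\mu(\nu)$ by $\mu(\nu\oplus e_j)$ for all addresses $\nu$;
- $write_v$ sets $\mu(\mathbf 0)$ to $v$;
- $read_v$ changes nothing, and is *correct* if $\mu(\mathbf 0)=v$.

Take a deterministic Turing machine with a binary tape of $2^m$ cells, and an input. A Strips *control problem* of polynomial size stores the machine state and the head position $\eta\in\{0,1\}^m$. Its actions may be labeled with memory operations, and $\mu(\nu)$ holds cell $\nu\oplus\eta$. The control first writes the input. It then repeatedly guesses the scanned bit $v$ with an action labeled $read_v$, writes the new bit, and moves the head. It changes $\eta$ one bit at a time, labeling each change with the corresponding flip. Its goal is the accepting state.

The machine accepts if and only if the control has a plan whose reads are all correct. Such a plan is at least as long as the computation. We conjoin each control action with a formula for its memory operation, or for the identity if it has none, so that the conformant plans are exactly these plans. This gives EXPSPACE-hardness.

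It also gives the size bound. Take a machine that on input $1^m$ uses $2^{O(m)}$ cells and accepts after at least $2^{2^m}$ steps, and let $P_m$ be the resulting problem. A solvable classical problem with fewer than $2^m$ fluents has a plan shorter than $2^{2^m}$, so it cannot be a sound translation of $P_m$. It remains to implement the memory.

*No cyclic polymorphism.* In this case some subalgebra of $\mathbf D$ maps onto a two-element algebra whose operations are projections (Bulatov & Jeavons, 2001; Barto & Kozik, 2012). All Boolean gates are thus available, with $r=1$, and so are circuits of polynomial size.

Use Boolean variables $p=(p_1,\dots,p_m)$, $c$ and $ok$. Initially $p$ is arbitrary, $c=0$ and $ok=1$. The operation $flip_j$ negates $p_j$. The operation $write_v$ sets $c=v$ if $p=\mathbf 0$. The operation $read_v$ sets $ok=0$ if $p=\mathbf 0$ and $c\neq v$. Everything else is preserved.

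The belief has one state for each $p$, and in it $c=\mu(p)$. All states have $ok=1$ exactly when all reads were correct. We add $ok=1$ to the goal, which over $D$ is a set of literals $ok\ne d$. Applicability depends only on the control variables, whose values are known, so the problem is transparent.

*No edge polymorphism.* If the polymorphism algebra of a finite language on a finite set generates a congruence modular variety, it has an edge operation (Barto, 2018; Berman et al., 2010). So the variety of $\mathbf D$ is not congruence modular. Equivalently, the Shifting Lemma fails in it (Gumm, 1983). That is, some algebra $F$ in the variety has congruences $\alpha,\beta,\gamma$ with $\alpha\cap\beta\subseteq\gamma$, and elements with
$$x\,\beta\,y,\qquad u\,\beta\,z,\qquad x\,\alpha\,u,\qquad y\,\alpha\,z,\qquad y\,\gamma\,z,\qquad (x,u)\notin\gamma.$$
We may assume that these four elements generate $F$, which is then finite.

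Let $B=F/\alpha$, generated by $b_1=x/\alpha$ and $b_0=y/\alpha$. Let $C=F/\beta$, generated by $c_0=x/\beta$ and $c_1=u/\beta$. In idempotent algebras a product of generating sets generates the product, so the natural map $F\to B\times C$ is onto. Its kernel lies in $\gamma$, so we may regard $\gamma$ as a congruence of $B\times C$.

Write $c\sim_b c'$ if $(b,c)\,\gamma\,(b,c')$. This ternary relation is a subalgebra of $B\times C\times C$, and each $\sim_b$ is a congruence of $C$. We have $c_0\not\sim_{b_1}c_1$. The relation $\sim_{b_0}$ is total, because one of its classes contains both generators and congruence classes are subalgebras.

The memory has variables $p_{j,0},p_{j,1}$ over $B$ for $j=1,\dots,m$, and one variable $c$ over $C$. Let $N\le B^2$ be generated by $(b_1,b_0)$ and $(b_0,b_1)$. Initially each pair $(p_{j,0},p_{j,1})$ lies in $N$, and $c=c_0$. For an address $\nu$, let $p^\nu$ be the assignment with $p_{j,\nu_j}=b_1$ and $p_{j,1-\nu_j}=b_0$ for all $j$. These assignments generate $N^m$.

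Let $\theta_\nu(p)$ be the equivalence relation on $C$ generated by the relations $\sim_{p_{j,\nu_j}}$ for $j=1,\dots,m$. Then $\theta_\nu(p^\nu)$ is $\sim_{b_1}$, while $\theta_\nu(p^{\nu'})$ is total for $\nu'\ne\nu$. Membership in $\theta_{\mathbf 0}(p)$ is defined by a chain of $m|C|$ atoms that runs $|C|$ times through $j=1,\dots,m$. The operations are as follows.

- $flip_j$ exchanges $p_{j,0}$ and $p_{j,1}$, and preserves the rest.
- $write_v$ preserves $p$, and requires $(c',c_v)\in\theta_{\mathbf 0}(p)$ and $c'\sim_{p_{j,1}}c$ for all $j$.
- $read_v$ preserves everything, and requires $(c,c_v)\in\theta_{\mathbf 0}(p)$.

The states in which $write_v$ is applicable form a subalgebra. It contains every $(p^\nu,c)$: take $c'=c_v$ if $\nu=\mathbf 0$, and $c'=c$ otherwise. It therefore contains all of $N^m\times C$.

We claim that in every reachable belief the values of $p$ are exactly $N^m$, and every state satisfies
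$$(c,c_{\mu(\nu)})\in\theta_\nu(p)\quad\text{for all }\nu.$$
This holds initially and is preserved by reads and flips. After a write it holds for $\nu=\mathbf 0$ by definition. For $\nu\ne\mathbf 0$ some $\nu_j$ equals 1, so $(c',c)\in\theta_\nu(p)$ and it holds as well.

Hence a correct read is applicable in every state. An incorrect read is inapplicable in any state with $p=p^{\mathbf 0}$, as otherwise $c_0\sim_{b_1}c_1$. This completes the implementation. The states with $p=p^\nu$ also determine $\mu(\nu)$, so flips and writes alone reach at least $2^{2^m}$ beliefs. $\square$

**Proof of Theorem 14.** An alternating machine can choose actions existentially and observations universally. With explicit beliefs it uses exponential space. Restricting a belief to an observation preserves closure under polymorphisms. So, given an edge polymorphism, the machine can instead guess a compact representation of each new belief and verify it in polynomial space. This gives membership in 2EXPTIME and EXPTIME respectively (Chandra, Kozen, & Stockmeyer, 1981).

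For hardness, make the control variables observable. An action tosses a *coin* by leaving an observable variable unconstrained, and the next control actions distinguish one fixed value from the others. With coins for the universal choices, the control simulates an alternating machine. Keeping a polynomial tape in the control gives EXPTIME-hardness for every $\Gamma$. Using the second memory above gives 2EXPTIME-hardness when there is no edge polymorphism.

To make that problem transparent, toss a coin after each guess of a scanned bit $v$. On one outcome the simulation continues without a test. On the other, the plan must copy all memory variables into observable variables and apply $read_v$, which then achieves the goal. This branch succeeds for every observation exactly when the read is correct. Reads are now enabled only in beliefs where the memory variables are known, so the problem is transparent. $\square$

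## References

Albore, A., Palacios, H., & Geffner, H. (2009). A translation-based approach to contingent planning. *IJCAI*.

Albore, A., Palacios, H., & Geffner, H. (2010). Compiling uncertainty away in non-deterministic conformant planning. *ECAI*.

Amir, E., & Russell, S. (2003). Logical filtering. *IJCAI*.

Baker, K., & Pixley, A. (1975). Polynomial interpolation and the Chinese remainder theorem for algebraic systems. *Math. Z.*, 143.

Barto, L. (2018). Finitely related algebras in congruence modular varieties have few subpowers. *J. Eur. Math. Soc.*, 20.

Barto, L., Brady, Z., Bulatov, A., Kozik, M., & Zhuk, D. (2021). Minimal Taylor algebras as a common framework for the three algebraic approaches to the CSP. arXiv:2104.11808.

Barto, L., & Kozik, M. (2012). Absorbing subalgebras, cyclic terms, and the constraint satisfaction problem. *Log. Methods Comput. Sci.*, 8.

Berman, J., Idziak, P., Marković, P., McKenzie, R., Valeriote, M., & Willard, R. (2010). Varieties with few subalgebras of powers. *Trans. AMS*, 362.

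Bodirsky, M. (2026). Taylor CSPs are FPT when parameterized by domain size. arXiv:2612.43838.

Bonet, B., & Geffner, H. (2014). Belief tracking for planning with sensing: Width, complexity and approximations. *JAIR*, 50.

Bova, S., Chen, H., & Valeriote, M. (2013). Generic expression hardness results for primitive positive formula comparison. *Inf. Comput.*, 222.

Brady, Z. (2022). Notes on CSPs and polymorphisms. arXiv:2210.07383.

Bulatov, A. (2017). A dichotomy theorem for nonuniform CSPs. *FOCS*.

Bulatov, A., & Dalmau, V. (2006). A simple algorithm for Mal'tsev constraints. *SIAM J. Comput.*, 36.

Bulatov, A., & Jeavons, P. (2001). Algebraic structures in combinatorial problems. Technical report, TU Dresden.

Bylander, T. (1994). The computational complexity of propositional STRIPS planning. *Artif. Intell.*, 69.

Chandra, A., Kozen, D., & Stockmeyer, L. (1981). Alternation. *J. ACM*, 28.

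Cimatti, A., & Roveri, M. (2000). Conformant planning via symbolic model checking. *JAIR*, 13.

Geiger, D. (1968). Closed systems of functions and predicates. *Pacific J. Math.*, 27.

Gumm, H. P. (1983). Geometrical methods in congruence modular algebras. *Memoirs AMS*, 286.

Haslum, P., & Jonsson, P. (1999). Some results on the complexity of planning with incomplete information. *ECP*.

Idziak, P., Marković, P., McKenzie, R., Valeriote, M., & Willard, R. (2010). Tractability and learnability arising from algebras with few subpowers. *SIAM J. Comput.*, 39.

McMillan, K. (2003). Interpolation and SAT-based model checking. *CAV*.

Nebel, B. (2000). On the compilability and expressive power of propositional planning formalisms. *JAIR*, 12.

Palacios, H., & Geffner, H. (2009). Compiling uncertainty away in conformant planning problems with bounded width. *JAIR*, 35. arXiv:1401.3468.

Rintanen, J. (2004). Complexity of planning with partial observability. *ICAPS*.

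Schaefer, T. (1978). The complexity of satisfiability problems. *STOC*.

Zhuk, D. (2020). A proof of the CSP dichotomy conjecture. *J. ACM*, 67.

Zhuk, D. (2024). A simplified proof of the CSP dichotomy conjecture and XY-symmetric operations. arXiv:2404.01080.

Zhuk, D. (2026). Universal algorithms for the constraint satisfaction problem. arXiv:2612.39321.
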